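\documentclass[10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ext}[1]{{\wedge^{#1}}}
\DeclareMathOperator{\pdet}{pdet}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\range}{range}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}[section]

\title{\LARGE \bf
Open-loop stabilization of periodic trajectories with state jumps \\
with application to tracking without sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the local tracking of a periodic trajectory with
state-triggered jumps when no measurement is available. The systems
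considered are affine in the input, and their guards are crossed
transversally at a speed on which the input has no direct effect, as in
mechanical impacts. The jump gain, which carries a perturbation across an
event, depends on the value of the input at the event time, and this value
can be changed at will while the trajectory barely moves. We determine how
much stability can be gained in this way. Among continuous open-loop inputs
that approach the nominal one in $L^1$, with uniform bounds on amplitude and
stability constants, the infimal decay rate is given by a determinant
formula for the irreducible blocks of the attainable monodromy matrices.
When this rate is below one, a smooth input fixed in advance makes all
nearby solutions converge exponentially to the reference. For mechanical
systems with partially elastic impacts, irreducibility alone suffices,
however unstable the reference is. As an application, an inverted pendulum
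with any number of links, on a cart that taps a wall, has a stable, nearly
upright motion under an arbitrarily weak periodic force, for all but
finitely many restitution coefficients in $(0,1)$.
\end{abstract}

\section{Introduction}

Trajectory tracking is usually a task for feedback: the state is measured,
compared with a reference, and the input is corrected. For a smooth system,
small open-loop corrections are no substitute, since a bounded change of the
input that is small in $L^1$ changes the monodromy matrix only slightly.
In this paper, we show that hybrid systems with state-triggered jumps, which
model juggling, hopping, and other motions with impacts, behave differently.

The starting point is the sensitivity analysis of Saccon, van de Wouw, and
Nijmeijer \cite{SWN}. They compare a perturbed trajectory with extended
ante- and post-event branches of the nominal one, and carry the difference
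across the event by a linear {\em jump gain} $H$. On this basis they propose
a switching feedback law, whose stability is analyzed in \cite{Rijnen}. The
matrix $I+H$ is also called the saltation matrix; see \cite{Kong} for a
survey. Two details of \cite{SWN} suggest our question. The nominal input
$\mu$ is only required to be integrable, whereas $H$ contains its value
$\mu(\tau)$ at the event time. Moreover, it is observed there that the
controller can do without event detection. We ask when it can do without
{\em any} measurement, using the freedom in $\mu(\tau)$ instead.

That events can stabilize a motion in open loop is well known for particular
systems. Examples are the decelerating paddle in juggling \cite{Schaal},
sensorless bounce juggling \cite{Ronsse}, swing-leg retraction
\cite{Seyfarth}, and deadbeat hopping with almost no sensing \cite{Council}.
Open-loop stable gaits are computed by numerical optimization in
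\cite{Mombaur}. The closest work is hybrid event shaping \cite{Zhu}, which
explains several of these examples through the saltation matrix and tunes
the event parameters, the input among them, to minimize numerically the
spectral radius over one period. The idea of shaping the jump gain is
therefore not ours. These works do not give a general criterion for when
shaping can succeed, nor the rate it can achieve.

The input value at an event turns out to act as a static feedback gain on
the timing error of that event. If it varies from period to period, one
meets a discrete-time, multi-event relative of Brockett's stabilization
problem \cite{Brockett}. For a time-invariant plant with one input and one
output, pole assignment, stabilization, and nullification by such gains are
treated in \cite{Aeyels}, \cite{Leonov}, and \cite{Artstein}, and the
determinant already appears as an obstruction in that literature. Hybrid
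systems require several events per period, several inputs, and singular
resets, so we prove the algebraic statement that we need. One step of the
proof, which mixes a fast and a slow subspace of a long matrix product, is
borrowed from the theory of Lyapunov exponents, in the form used by Bochi
and Morris \cite{Bochi}.

The main contribution is a necessary and sufficient condition for open-loop
trackability, together with the infimal rate
(Proposition~\ref{prop:track}). It concerns periodic references of
input-affine systems satisfying Assumption~\ref{a:guard}, and it is local.
Necessity refers to continuous inputs close to $\mu$ in $L^1$, with uniform
amplitude and stability constants (Definition~\ref{def:track}). Roughly, the
only obstruction is a volume that does not contract and that the input
cannot influence. Partially elastic impacts always contract the total volume,
which leads to the pendulum result stated in the abstract. In the
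small-amplitude limit of that example, no input value repeated at every
impact is stabilizing, so shaping over a single period cannot succeed.

Section~\ref{sec:gains} computes the best decay rate of products of jump
gains. Section~\ref{sec:track} shows that this rate governs open-loop
tracking for the nonlinear system. Section~\ref{sec:mech} treats mechanical
systems, and Section~\ref{sec:concl} concludes.

\section{Attainable jump gains for hybrid systems}
\label{sec:gains}

Consider a hybrid system that runs through modes $k=0,1,2,\dots$. In mode
$k$, the state $x\in\R^n$ obeys
\begin{align}
 \dot x=f_k(x,u,t)=f_k(x,0,t)+G_k(x,t)u ,
\end{align}
with $u\in\R^m$. Event $k\ge1$ is triggered in mode $k-1$ by $g_k(x,t)=0$.
It replaces $x$ by $x+\Delta_k(x,t)$ and starts mode $k$. All data are
smooth and are unchanged when $(k,t)$ is replaced by $(k+p,t+T)$.

Let $(\alpha,\mu)$ be a $T$-periodic state-input trajectory, with $\mu$
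bounded and measurable. Its event times satisfy $0<\tau_1<\dots<\tau_p<T$
and $\tau_{k+p}=\tau_k+T$ for $k\ge1$, and we put $\tau_0=0$. The states just
before and after event $k$ are $\alpha_k^-$ and $\alpha_k^+$. The analysis
is local: the guard $g_k$ is monitored only on a small fixed interval about
$\tau_k$.

\begin{assumption}\label{a:guard}
Near each point $(\alpha_k^-,\tau_k)$,
\begin{align*}
 D_1g_k\cdot G_{k-1}=0,\quad
 \dot g_k:=D_1g_k\cdot f_{k-1}+D_2g_k\neq0 .
\end{align*}
\end{assumption}

The second condition is transversality. The first makes $\dot g_k$
independent of $u$. It holds when the guard depends on positions and the
input is a force.

If event $k$ occurs at $(x,t)$ and the input is continuous with $u(t)=\nu_k$,
the jump gain of \cite{SWN} is
\begin{align}
 H_k=\frac{f^+-(I+D_1\Delta_k)f^--D_2\Delta_k}{\dot g_k}D_1g_k+D_1\Delta_k,
 \label{eq:H}
\end{align}
where $f^-=f_{k-1}(x,\nu_k,t)$ and $f^+=f_k(x+\Delta_k,\nu_k,t)$. We evaluate
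\eqref{eq:H} at $(\alpha_k^-,\tau_k)$ but leave $\nu_k$ free. This gives
\begin{align}
 S_k(\nu_k):=I+H_k=S_k(0)+E_k\nu_kc_k, \label{eq:S}
\end{align}
where $c_k=D_1g_k/\dot g_k$ and
\begin{align*}
 E_k=G_k(\alpha_k^+,\tau_k)-(I+D_1\Delta_k)G_{k-1}(\alpha_k^-,\tau_k).
\end{align*}
A perturbation $z$ delays the event by $-c_kz$ to first order. Thus $\nu_k$
acts as a feedback gain on this delay, although nothing is measured.

For $0\le k\le p$, let $\Phi_k$ be the transition matrix of
$\dot z=D_1f_k(\alpha,\mu,t)z$ over $[\tau_k,\tau_{k+1}]\cap[0,T]$. The
attainable monodromy matrices are
\begin{align}
 M(\nu)=\Phi_pS_p(\nu_p)\cdots\Phi_1S_1(\nu_1)\Phi_0,\quad \nu\in\R^{pm}.
 \label{eq:M}
\end{align}
A {\em word} $W$ of length $|W|=N\ge1$ is a product
$M(\nu^N)\cdots M(\nu^1)$, taken together with its parameters. With $\rho$
the spectral radius, the best decay rate per period is
\begin{align}
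 \rho_*:=\inf_W\rho(W)^{1/|W|}.
\end{align}
To compute it we use only the following consequence of \eqref{eq:S}.
\begin{itemize}
\item[(R)] As a function of any one scalar parameter, $M$ is affine, with a
slope of rank at most one.
\end{itemize}
Words inherit (R). Hence their minors, that is, the entries of the exterior
powers $\ext jW$, are affine in each scalar parameter.

A family of real matrices is {\em irreducible} if its members have no common
invariant subspace other than zero and the whole space. Choose a basis in
which all $M(\nu)$ are block upper triangular with irreducible diagonal
blocks $M_i(\nu)$. These blocks satisfy (R). Write $W_i$ for the
corresponding block of a word. For a square matrix $A$, let $r(A)$ be the
number of its nonzero eigenvalues, with multiplicity, and let $\pdet A$ be
their product. Put
\begin{align*}
 r_i=r(M_i(0)),\qquad \delta_i=\pdet M_i(0).
\end{align*}
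We call block $i$ {\em rigid} if $r_i\ge1$ and, for all words,
\begin{align}
 r(W_i)=r_i,\qquad \pdet W_i=\delta_i^{|W|}. \label{eq:rigid}
\end{align}
Unless $\det M_i(\nu)$ vanishes identically, this just says that
$\det M_i(\nu)$ does not depend on $\nu$.

\begin{proposition}\label{prop:rate}
For every family satisfying (R), and in particular for \eqref{eq:M},
\begin{align}
 \rho_*=\max_{i\ \mathrm{rigid}}|\delta_i|^{1/r_i}. \label{eq:rate}
\end{align}
If no block is rigid, then $\rho_*=0$ and some word is the zero matrix.
\end{proposition}

The proof uses two classical facts.
\begin{itemize}
\item {\em Density theorem} \cite[Ch.~XVII]{Lang}. Take finitely many
pairwise inequivalent, finite-dimensional irreducible representations of a
unital algebra, each commuting with scalars only. Then any prescribed
matrices, one for each representation, are the images of a single element.
\item {\em Chevalley's theorem} \cite{Chevalley}. In characteristic zero,
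tensor products of finite-dimensional completely reducible representations
of a group are completely reducible. So, therefore, are exterior powers.
\end{itemize}

We also need some notation. Order the eigenvalues of an $n\times n$ word $P$
as $|\sigma_1|\ge\dots\ge|\sigma_n|$, and put $\sigma_{n+1}=0$. Say that $P$
has a {\em gap at $j$} if $|\sigma_j|>|\sigma_{j+1}|$. In that case
$\beta=\sigma_1\cdots\sigma_j$ is a real, simple, strictly dominant
eigenvalue of $\ext jP$. Let $\omega$ and $\eta$ be right and left
eigenvectors with $\eta\omega=1$. Then
$\beta^{-l}\ext jP^l\to\omega\eta$ as $l\to\infty$. For a word $Q$, set
\begin{align}
 \varphi_P(Q)=\eta\,(\ext jQ)\,\omega .
\end{align}

\begin{lemma}\label{lem:gap}
Consider an irreducible family of $n\times n$ matrices satisfying (R). Let
$P$ be a word of prime length $N>n$ with a gap at $j$, and suppose that
$\varphi_P$ vanishes on no word. Then there is $\delta\ne0$ such that
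$\varphi_P(Q)=\delta^{|Q|}$ for all $Q$. Moreover, $r(P)=j$.
\end{lemma}

\begin{proof}
A nonconstant polynomial that is affine in each variable has a real zero.
Hence $\varphi_P$ takes a single value $d_s\ne0$ on the words of length $s$.
From $\varphi_P(QP^l)=\beta^l\varphi_P(Q)$ we get $d_{s+lN}=\beta^ld_s$. For
$|Q|=s$ and $|Q'|=s'$, it follows that
\begin{align*}
 d_{s+s'}=\beta^{-l}\varphi_P(Q'P^lQ)\longrightarrow d_{s'}d_s .
\end{align*}
So $d_s=\delta^s$ with $\delta=d_1$, and $\beta=\delta^N$.

If the family is constant, irreducibility forces all eigenvalues of $P$ to
have the same modulus, and $j=n=r(P)$. Assume from now on that it is not
constant. Then two members differ by a matrix of rank one. A real matrix
commuting with the family preserves the range of this difference. It thus
has a real eigenvalue, and by irreducibility it is scalar. By the density
theorem, the words span all matrices. Here and in the rest of this proof,
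$I$ counts as a word of length zero.

Let $\mathcal W$ be the set of words whose length is divisible by $N$. We
claim that $\mathcal W$ also spans all matrices. Let $\zeta$ be a primitive
$N$th root of unity. The families $\zeta^lM$, $0\le l<N$, define irreducible
complex representations of the free algebra on the parameter set. If two of
them were equivalent, there would be an invertible $U$ and $0<l<N$ with
$UM(\nu)=\zeta^lM(\nu)U$ for all $\nu$. Each $M(\nu)$ would map
$\ker(U-sI)$ into $\ker(U-\zeta^lsI)$. Since $\zeta^l$ has order $N>n$, some
nonzero eigenspace of $U$ would be annihilated by every $M(\nu)$, which is
impossible. By the density theorem, for every real matrix $A$ there are
finitely many coefficients $b_W$ with
\begin{align*}
 \sum_Wb_W\zeta^{l|W|}W=A,\qquad 0\le l<N .
\end{align*}
Averaging over $l$ and taking real parts proves the claim.

Let $\Pi$ be the spectral projection of $P$ for its nonzero eigenvalues, and
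let $X=\range\Pi$. For $Q\in\mathcal W$, put $\hat Q=\Pi Q|_X$. On the words
of length $lN$, the polynomial $\det\hat Q$ is nonzero at $Q=P^l$, so
$\hat Q$ is invertible for a dense set of parameters. By the claim, the
invertible $\hat Q$ span all endomorphisms of $X$. The group $\Gamma$ that
they generate therefore acts irreducibly on $X$. By Chevalley's theorem, it
acts completely reducibly on $\ext jX$.

Let $\mathcal Y$ be the span of the vectors $(\ext jQ)\omega$,
$Q\in\mathcal W$. On $\mathcal Y$ we have $\eta\ext jQ=\delta^{|Q|}\eta$. The
map $\ext j\Pi$ is the spectral projection of $\ext jP$ for its nonzero
eigenvalues, hence a polynomial in $\ext jP$. It preserves $\mathcal Y$ and
fixes $\omega$ and $\eta$. Consequently $\mathcal Y'=\mathcal Y\cap\ext jX$
contains $\omega$, is invariant under every $\ext j\hat Q$, and
\begin{align}
 \eta\ext j\hat Q=\delta^{|Q|}\eta\quad\text{on }\mathcal Y'.
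 \label{eq:char}
\end{align}
Thus $\mathcal Y'$ and its hyperplane $\mathcal Y'\cap\ker\eta$ are
$\Gamma$-invariant, and the hyperplane has a $\Gamma$-invariant complementary
line. By \eqref{eq:char}, $\ext jP$ acts on this line as $\delta^N=\beta$.
Since $\beta$ is simple, the line is $\R\omega$. Now $\omega$ is the exterior
product of a basis of the subspace $X_0\subset X$ belonging to
$\sigma_1,\dots,\sigma_j$. So $X_0$ is $\Gamma$-invariant. Hence $X_0=X$,
that is, $j=r(P)$.
\end{proof}

\begin{lemma}\label{lem:dich}
If an irreducible family satisfying (R) has no vanishing word, then it is
rigid.
\end{lemma}

\begin{proof}
Let $j\ge1$ be the smallest rank of a word. The largest rank among words of
length $N$ is nonincreasing in $N$, so it equals a constant $\bar r\ge j$ for
$N\ge N_0$. Taking powers shows that $r(Q)\le\bar r$ for every word $Q$.

For $N\ge2N_0$, a dense set of words of length $N$ has $r(Q)=\bar r$. Indeed,
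write $Q=Q_2Q_1$ with both lengths at least $N_0$. The matrices
$A_i=\ext{\bar r}Q_i$ have rank at most one, and neither $A_2A_1$ nor
$A_1A_2$ vanishes identically in the parameters. Where both products are
nonzero, $\tr(A_2A_1)\ne0$, and so $r(Q)=\bar r$.

By padding a word of rank $j$, choose $P$ of rank $j$ and of prime length
$N>\max(n,2N_0)$. Every word containing $P$ has rank $j$. Hence $r(P)=j$,
$\ext jP=\beta\omega\eta$, and
\begin{align*}
 0\ne\ext j(PQP)=\beta^2\varphi_P(Q)\,\omega\eta
\end{align*}
for all $Q$. Lemma~\ref{lem:gap} gives $\varphi_P(Q)=\delta^{|Q|}$.

Next choose $P'$ of length $N$ with $r(P')=\bar r$, so close to $P$ that it
has a gap at $j$ and that its data $\beta',\omega',\eta'$ satisfy
$\gamma:=(\eta\omega')(\eta'\omega)\ne0$. Then
$(\beta/\beta')^l=\varphi_P(P'^l)/\beta'^l\to\gamma$, which forces
$\beta'=\beta$. For every word $Q$,
\begin{align*}
 \delta^{|Q|}=\beta^{-2l}\varphi_P(P'^lQP'^l)
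 \longrightarrow\gamma\,\varphi_{P'}(Q).
\end{align*}
So $\varphi_{P'}$ has no zero, and Lemma~\ref{lem:gap} gives $\bar r=j$.

Finally, $\eta(\ext jQ)^l\omega=\delta^{l|Q|}$ for all $l\ge0$. By the
Cayley--Hamilton theorem, $\delta^{|Q|}$ is an eigenvalue of $\ext jQ$. Since
$r(Q)\le j$, this means that $r(Q)=j$ and $\pdet Q=\delta^{|Q|}$.
\end{proof}

\noindent{\em Proof of Proposition~\ref{prop:rate}:}
By \eqref{eq:rigid}, $\rho(W)\ge|\delta_i|^{|W|/r_i}$ for every rigid block.
This is the lower bound in \eqref{eq:rate}. By Lemma~\ref{lem:dich} and
concatenation, some word $Z$ vanishes in all nonrigid blocks. If no block is
rigid, then $Z^n=0$. Otherwise, define
\begin{align*}
 F(W)=\frac1{|W|}\sum_{i\ \mathrm{rigid}}\ \sum_{j=1}^{r_i}
 \log\rho(\ext jW_i).
\end{align*}
By \eqref{eq:rigid}, $F_*=\inf F$ is finite.

Fix $\eps>0$ and a word $P_0$ with $F(P_0)<F_*+\eps$. Every large integer is
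the length of a word $P=P_0^lZM(0)^s$ with $0\le s<|P_0|$. Bounding spectral
radii by norms and using Gelfand's formula gives
$\limsup_lF(P)\le F(P_0)$. We can therefore fix such a $P$, of prime length
$N>n$, with $F(P)<F_*+\eps$.

Suppose that a rigid block $P_i$ has a gap at $j<r_i$. Since $r(P_i)=r_i$,
Lemma~\ref{lem:gap} provides a word $Q$ with $\varphi_{P_i}(Q_i)=0$. Write
$\ext jP_i^l=\beta^l\omega\eta+A^l$, where
$A=\ext jP_i-\beta\omega\eta$ has spectral radius
$|\beta\sigma_{j+1}/\sigma_j|$. In the expansion of
$\ext j(P_i^lQ_iP_i^l)$, the term containing $\beta^{2l}$ vanishes. Hence
\begin{align*}
 \limsup_{l\to\infty}\|\ext j(P_i^lQ_iP_i^l)\|^{1/l}
 \le\beta^2\,|\sigma_{j+1}/\sigma_j| .
\end{align*}
By Gelfand's formula, no other term of $F(P^lQP^l)$ exceeds, in the limit,
the corresponding term of $F(P)$. Therefore
\begin{align*}
 F_*\le F(P)-\frac1{2N}\log|\sigma_j/\sigma_{j+1}| .
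\end{align*}
It follows that $|\sigma_j/\sigma_{j+1}|\le\exp(2N\eps)$ for all $j<r_i$.
Together with \eqref{eq:rigid}, this gives
$\rho(P_i)^{1/N}\le|\delta_i|^{1/r_i}\exp(2n\eps)$ for every rigid block. The
other blocks of $P$ vanish, and $\eps$ is arbitrary. \hfill$\blacksquare$

\smallskip
\noindent{\bf Remark.}
Rigidity is a finite test also for singular blocks. Condition
\eqref{eq:rigid} says that $\tr\ext jW_i$ equals $\delta_i^{|W|}$ for
$j=r_i$ and vanishes for $j>r_i$. For each $j$ this is linear in
$\diag(\ext jW_i,\delta_i^{|W|})$. The span of these matrices over
$|W|\le l$ has dimension at most $4^n$, and it stops growing as soon as it
is the same for two consecutive $l$. Words of length at most $4^n$ thus
suffice. \hfill$\Box$

\smallskip
For a single nonsingular block, the alternative is geometric. It depends on
whether the input can push the state off the image of the guard.

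\begin{corollary}\label{cor:geo}
Adopt Assumption~\ref{a:guard}. Suppose that the family \eqref{eq:M} is
irreducible and has an invertible member. If
\begin{align}
 \range G_k(\alpha_k^+,\tau_k)\subset(I+D_1\Delta_k)\ker c_k
 \label{eq:tangent}
\end{align}
for all $k$, then $\rho_*=|\det M(0)|^{1/n}$. Otherwise $\rho_*=0$.
\end{corollary}

\begin{proof}
Let $M(\nu^\circ)$ be invertible and put $S=S_k(\nu_k^\circ)$. Then
\begin{align*}
 \det S_k(\nu_k)=\det S\,\big(1+c_kS^{-1}E_k(\nu_k-\nu_k^\circ)\big).
\end{align*}
The matrix $S$ agrees with $I+D_1\Delta_k$ on $\ker c_k$, which contains the
range of $G_{k-1}$. Hence $c_kS^{-1}E_k=c_kS^{-1}G_k$, and this vanishes
exactly when \eqref{eq:tangent} holds. So $\det M$ is constant exactly when
\eqref{eq:tangent} holds for all $k$, and Proposition~\ref{prop:rate}
applies.
\end{proof}

In \cite{Bochi}, the product that mixes the fast and slow subspaces is
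obtained by perturbing a given set of invertible matrices. Here it has to be
found within the family, which may consist of singular matrices. That is the
purpose of Lemma~\ref{lem:gap}.

\section{Open-loop tracking of a periodic reference trajectory}
\label{sec:track}

We measure the tracking error as in \cite{SWN}. Let $\bar\alpha_k$ be the
solution of $\dot x=f_k(x,\mu,t)$ that agrees with $\alpha$ on
$(\tau_k,\tau_{k+1})$, extended slightly beyond both ends. For a solution $x$
with event times $t_k$, and $t_0=0$, the error is
\begin{align}
 \tilde x(t)=x(t)-\bar\alpha_k(t),\qquad t_k\le t<t_{k+1}.
\end{align}

\begin{definition}\label{def:track}
The trajectory $\alpha$ is {\em open-loop trackable at rate
$\lambda\in(0,1)$} if there are constants $L$ and $C$ with the following
property. For every $\eps>0$, there are a continuous input $u(t)$, $t\ge0$,
with $|u|\le L$, and a solution $x$ driven by $u$, such that
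\begin{itemize}
\item[(i)] $\sup_t|\tilde x(t)|\le\eps$, and
$\int_{jT}^{(j+1)T}|u-\mu|\,dt\le\eps$ for all $j\ge0$;
\item[(ii)] every solution $y$ driven by $u$, with $y(0)$ in some
neighbourhood of $x(0)$, satisfies for all $j\ge0$
\begin{align*}
 |y(jT)-x(jT)|\le C\lambda^j|y(0)-x(0)| .
\end{align*}
\end{itemize}
\end{definition}

\begin{proposition}\label{prop:track}
Adopt Assumption~\ref{a:guard}, and let $\rho_*$ be given by
Proposition~\ref{prop:rate}. Then $\alpha$ is open-loop trackable at some
rate if and only if $\rho_*<1$. More precisely:
\begin{itemize}
\item[(a)] If $\alpha$ is open-loop trackable at rate $\lambda$, then
$\lambda\ge\rho_*$.
\item[(b)] If $\rho_*<\lambda<1$, then $\alpha$ is open-loop trackable at
rate $\lambda$. The input can be taken smooth, and both $u$ and $x$ can be
taken periodic, with a period $NT$ independent of $\eps$.
\item[(c)] If $\rho_*<\lambda<1$, there are $c,C,L>0$ such that, for every
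small $\eps>0$, some smooth input with $|u|\le L$ and
$\int_0^\infty|u-\mu|\,dt\le C\eps$ gives
\begin{align}
 |\tilde x(t)|\le C\eps\,\lambda^{t/T},\qquad t\ge0,
\end{align}
for every solution with $|x(0)-\alpha(0)|\le c\eps$.
\end{itemize}
\end{proposition}

In (c), the solutions converge to $\alpha$ itself. The proof needs a version
of the sensitivity formula that is uniform over inputs. Let $\Psi_u$ be the
map $x(0)\mapsto x(NT)$, and let $\|\cdot\|_1$ be the $L^1$ norm on $[0,NT]$.

\begin{lemma}\label{lem:sens}
Fix $N$ and $L$. Let $u$ be continuous with $|u|\le L$, and let
$|x(0)-\alpha(0)|+\|u-\mu\|_1\le\eps$, with $\eps$ small. Then the solution
has $Np$ events on $[0,NT]$, with $t_k-\tau_k=O(\eps)$ and
$\tilde x=O(\eps)$. The map $\Psi_u$ is $C^1$ near $x(0)$, and
\begin{align}
 D\Psi_u(x(0))=W+O(\eps),
\end{align}
where $W$ is the word with parameters $u(t_1),\dots,u(t_{Np})$. The implied
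constants do not depend on $u$.
\end{lemma}

\begin{proof}
Let $\bar x_k$ be the extension of the $k$th arc of $x$. Suppose that
$\bar x_k-\bar\alpha_k=O(\eps)$ at $\tau_k$, as is true for $k=0$. We have
\begin{align}
 \dot{\bar x}_k-\dot{\bar\alpha}_k
 &=f_k(\bar x_k,u,t)-f_k(\bar\alpha_k,u,t)\notag\\
 &\quad+G_k(\bar\alpha_k,t)(u-\mu). \label{eq:diff}
\end{align}
By Gronwall's inequality, $\bar x_k-\bar\alpha_k=O(\eps)$ on the whole
extended arc. The coefficient matrices of the two variational equations then
differ by $O(\eps)$ in $L^1$, so their transition matrices differ by
$O(\eps)$.

By Assumption~\ref{a:guard}, the function $g_{k+1}(\bar x_k(t),t)$ has a
derivative bounded away from zero near $\tau_{k+1}$, whatever $u$ is. Its
value at $\tau_{k+1}$ is $O(\eps)$, so it has a unique zero
$t_{k+1}=\tau_{k+1}+O(\eps)$ there. Velocities are bounded and
$\Delta_{k+1}$ is smooth. Hence $\bar x_{k+1}-\bar\alpha_{k+1}=O(\eps)$ at
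$\tau_{k+1}$, which completes the induction.

Since $u$ is continuous, each flow is $C^1$ in the initial state and in the
initial and final times. By the implicit function theorem and the chain
rule, $\Psi_u$ is $C^1$. As in \cite{SWN}, its derivative is the product of
the transition matrices along $x$ and of the matrices $I+H_k$, with
\eqref{eq:H} evaluated at $(x(t_k^-),t_k)$ and $\nu_k=u(t_k)$. Each of the
latter is $S_k(u(t_k))+O(\eps)$.
\end{proof}

\noindent{\em Proof of Proposition~\ref{prop:track}:}
For (a), fix $N$. By (ii), $\|D\Psi_u(x(0))\|\le C\lambda^N$. By (i) and
Lemma~\ref{lem:sens}, some word of length $N$ has norm at most
$C\lambda^N+O(\eps)$. Letting $\eps\to0$ gives $\rho_*^N\le C\lambda^N$.
Letting $N\to\infty$ gives (a).

Now let $\rho_*<\lambda<1$. Taking a high power of a suitable word, we find a
word $W$, of some length $N$, with $\|W\|<\theta:=\lambda^N$. Let
$\nu_1,\dots,\nu_{Np}$ be its parameters. For small $\eps$, define on
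$[0,NT]$
\begin{align*}
 v(t)=\begin{cases}
 \nu_k-\mu(t), & |t-\tau_k|\le\eps,\\
 \mu(t+\eps)-\nu_k, & -2\eps\le t-\tau_k<-\eps,\\
 \mu(t-\eps)-\nu_k, & \eps<t-\tau_k\le2\eps,
 \end{cases}
\end{align*}
for $1\le k\le Np$, and $v=0$ elsewhere. This pulse has zero integral on each
side of each event, and $\mu+v$ is bounded by
\begin{align}
 L=\max_k|\nu_k|+2\sup|\mu| . \label{eq:L}
\end{align}
By mollifying and cutting off, choose a smooth $u_\eps$ with $|u_\eps|\le L$
that equals $\nu_k$ for $|t-\tau_k|\le\eps$, vanishes near $0$ and $NT$, and
satisfies $\|u_\eps-\mu-v\|_1\le\eps^2$. Then $\|u_\eps-\mu\|_1=O(\eps)$. The
primitive $V(t)=\int_0^t(u_\eps-\mu)\,ds$ satisfies
\begin{align}
 V(\tau_k),\ V(NT),\ \|V\|_1=O(\eps^2). \label{eq:V}
\end{align}

We show that the events fall where $u_\eps$ is constant. Let
$|x(0)-\alpha(0)|\le\eps$, so that Lemma~\ref{lem:sens} applies, and put
$\xi=|x(0)-\alpha(0)|+\eps^2$. Suppose that $\bar x_k-\bar\alpha_k=O(\xi)$ at
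$\tau_k$, and set
\begin{align*}
 z=\bar x_k-\bar\alpha_k-G_k(\bar\alpha_k,t)V .
\end{align*}
The function $G_k(\bar\alpha_k(t),t)$ is Lipschitz, so \eqref{eq:diff} gives
$\dot z=O(|z|+|V|)$. By \eqref{eq:V} and Gronwall's inequality,
$z=O(\xi)$, and thus $\bar x_k-\bar\alpha_k=O(\xi)$ at $\tau_{k+1}$. As in
Lemma~\ref{lem:sens}, it follows that $t_{k+1}-\tau_{k+1}=O(\xi)$ and that
$\bar x_{k+1}-\bar\alpha_{k+1}=O(\xi)$ at $\tau_{k+1}$. By induction, with the
last arc ending at $NT$, there is $C_1\ge1$ such that
\begin{align}
 |t_k-\tau_k|\le C_1\xi,\qquad |x(NT)-\alpha(0)|\le C_1\xi .
 \label{eq:fine}
\end{align}

Let $c=1/(2C_1)$, and let $\mathcal B_\eps$ be the closed ball of radius
$c\eps$ about $\alpha(0)$. For small $\eps$ and $x(0)\in\mathcal B_\eps$,
\eqref{eq:fine} gives $|t_k-\tau_k|\le\eps$, so $u_\eps(t_k)=\nu_k$. By
Lemma~\ref{lem:sens}, $D\Psi_{u_\eps}=W+O(\eps)$ on $\mathcal B_\eps$. Hence
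$\Psi_{u_\eps}$ has Lipschitz constant at most $(\|W\|+\theta)/2<\theta$ on
this ball. By \eqref{eq:fine}, it moves the centre by $O(\eps^2)$. Therefore,
for all small $\eps$,
\begin{align}
 \Psi_{u_\eps}(\mathcal B_\eps)\subset\mathcal B_{\theta\eps}.
 \label{eq:nest}
\end{align}

For (b), repeat $u_\eps$ periodically. The contraction $\Psi_{u_\eps}$ has a
fixed point in the interior of $\mathcal B_\eps$, which gives an
$NT$-periodic solution $x$. Lemma~\ref{lem:sens} yields (i), after rescaling
$\eps$. It also bounds the Lipschitz constants of $x(0)\mapsto x(jT)$ on
$\mathcal B_\eps$, for $j<N$, independently of $\eps$. Together with the
contraction, this yields (ii).

For (c), apply $u_\eps,u_{\theta\eps},u_{\theta^2\eps},\dots$ on consecutive
intervals of length $NT$. By \eqref{eq:nest}, every solution starting in
$\mathcal B_\eps$ has $x(lNT)\in\mathcal B_{\theta^l\eps}$. On the interval
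that starts at $lNT$, the $L^1$ norm of $u-\mu$ is $O(\theta^l\eps)$. By
Lemma~\ref{lem:sens}, so is $\tilde x$. \hfill$\blacksquare$

\smallskip
\noindent{\bf Remark.}
The mismatch between nominal and actual event times is the main difficulty
in \cite{SWN}. Here it does the work of a sensor. A solution that jumps late
receives the input for longer in the ante-event mode than a solution that
jumps early, and $E_k$ measures the difference. \hfill$\Box$

\section{Application to mechanical systems with impacts}
\label{sec:mech}

Consider a Lagrangian system with coordinates $q\in\R^d$, inertia matrix
$J(q)$, a smooth potential, and generalized forces $B(q)u-D(q)\dot q$, where
$D$ is positive semidefinite. The motion is constrained by $g(q)\ge0$. With
$w=\nabla g$, impacts follow Newton's law $\dot q^+=R(q)\dot q^-$, where
\begin{align}
 R=I-(1+e)\frac{J^{-1}ww^T}{w^TJ^{-1}w},\qquad 0<e\le1 .
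\end{align}
Let $\alpha$ have $p\ge1$ impacts per period, each with $w^T\dot q^-<0$, and
let $g>0$ between them. Then nearby solutions have no other contacts, and
Assumption~\ref{a:guard} holds.

In the state $(q,\dot q)$, formula \eqref{eq:H} gives
\begin{align}
 S_k(\nu_k)&=\begin{bmatrix}R&0\\ Y(\nu_k)&R\end{bmatrix},
 \label{eq:Smech}\\
 Y(\nu_k)&=R'+\frac{(\ddot q^+-R\ddot q^--R'\dot q^-)\,w^T}{w^T\dot q^-}.
 \label{eq:Y}
\end{align}
Here $R'$ is the Jacobian of $q\mapsto R(q)\dot q^-$, and $\ddot q^\pm$ are
the accelerations after and before the impact for $u=\nu_k$.

\begin{proposition}\label{prop:mech}
If the family $M(\nu)$ is irreducible, then
\begin{align}
 \rho_*=e^{p/d}\exp\Big(-\frac1{2d}\int_0^T\tr(J^{-1}D)\,dt\Big),
\end{align}
where $e$ is the restitution coefficient. In particular, $\alpha$ is then
open-loop trackable whenever $e<1$. If $e=1$ and $D=0$, then $\alpha$ is not
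open-loop trackable, whether or not the family is irreducible.
\end{proposition}

\begin{proof}
Since $\det R=-e$, \eqref{eq:Smech} gives $\det S_k=e^2$ for all $\nu_k$. In
the coordinates $(q,J\dot q)$, the vector field has divergence
$-\tr(J^{-1}D)$. The determinants of this change of coordinates cancel over a
period, because $q$ is continuous and periodic. Hence
\begin{align*}
 \det M(\nu)=e^{2p}\exp\Big(-\int_0^T\tr(J^{-1}D)\,dt\Big)
\end{align*}
for all $\nu$. Now apply Propositions~\ref{prop:rate} and~\ref{prop:track}.
If the determinant is one, every word has spectral radius at least one.
\end{proof}

For one impact per period, irreducibility follows from a familiar test. If
$w^TJ^{-1}B\ne0$ at the impact, then $Y(\nu)-Y(0)$ runs through all multiples
of $J^{-1}ww^T$. The family is then $A+\kappa bc$, $\kappa\in\R$, with
\begin{align*}
 A=M(0),\quad b=\Phi_1\begin{bmatrix}0\\J^{-1}w\end{bmatrix},\quad
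 c=\begin{bmatrix}w^T&0\end{bmatrix}\Phi_0 .
\end{align*}
A common invariant subspace is $A$-invariant, and it either contains $b$ or
lies in $\ker c$. So the family is irreducible if $(A,b)$ is controllable and
$(c,A)$ is observable. The size of the nominal Floquet multipliers plays no
role.

We verify this test for a cart of mass $m_0$ on a horizontal rail that ends
at a wall. The cart carries a planar chain of $\ell\ge1$ massless rods, with
point masses $m_1,\dots,m_\ell$ at their tips. The joints are passive, there
is no friction, and the only input is a horizontal force on the cart. Near
the upright position we use as coordinates the horizontal positions
$q=(q_0,\dots,q_\ell)$ of the masses. Only the cart meets the wall, so
$g(q)=q_0$.

\begin{proposition}\label{prop:pend}
Fix $\ell$, positive masses and lengths, and $T>0$. For all but finitely many
$e\in(0,1)$, the following holds. For every $\eps>0$, there is a smooth
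periodic force with $|u|\le\eps$ under which the nonlinear system has a
locally exponentially stable periodic solution, with one impact in each
interval $[jT,(j+1)T]$ and with $|q|+|\dot q|\le\eps$ at all times.
\end{proposition}

\begin{proof}
Here $w$ is the first basis vector and $J(0)=\diag(m_i)$. The linearization
at $q=0$ is $\ddot q=\Omega q+wu/m_0$, where $J(0)\Omega$ is the symmetric
matrix of the quadratic form
\begin{align}
 \sum_{i=1}^\ell s_i(q_i-q_{i-1})^2 , \label{eq:form}
\end{align}
and $s_i>0$ is the weight carried by rod $i$ divided by its length. Thus
$\Omega$ is tridiagonal, with nonzero entries next to the diagonal, and its
eigenvalues are real and nonnegative. Put
\begin{align*}
 \mathcal A=\begin{bmatrix}0&I\\ \Omega&0\end{bmatrix},\quad
 b=\begin{bmatrix}0\\w\end{bmatrix},\quad
 c=\begin{bmatrix}w^T&0\end{bmatrix},
\end{align*}
and let $\Phi=\exp(T\mathcal A)$ and $R_0=R(0)=\diag(-e,1,\dots,1)$. Consider
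the family
\begin{align}
 \Phi\big(\diag(R_0,R_0)+\kappa bc\big),\qquad\kappa\in\R .
 \label{eq:limit}
\end{align}

The controllability and observability determinants of the triple
$(\Phi\diag(R_0,R_0),\Phi b,c)$ are polynomials in $e$. They are nonzero at
the unphysical value $e=-1$, where $R_0=I$. Indeed, $w$ is cyclic for
$\Omega$ and $\Omega^T$, so $(\mathcal A,b,c)$ is controllable and
observable. Moreover, $\mathcal A$ has real spectrum, so it is a polynomial
in $\Phi$ and has the same invariant subspaces. For all but finitely many
$e\in(0,1)$, the family \eqref{eq:limit} is therefore irreducible. Fix such
an $e$. All members have determinant $e^2$, so by
Proposition~\ref{prop:rate} some word of \eqref{eq:limit} has spectral
radius less than one.

We next construct references of small amplitude $a>0$. Let $\tau=T/2$. Take a
continuous $T$-periodic function $\chi$ that is smooth on $[\tau,\tau+T]$ and
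positive inside this interval, with $\chi(\tau)=0$, $\dot\chi(\tau^-)=-1$,
and $\dot\chi(\tau^+)=e$. Prescribe $q_0=a\chi$. The last $\ell$ Lagrange
equations then form a $T$-periodic system for $q_1,\dots,q_\ell$. Its
velocity jump at $\tau$ is fixed by continuity of the last $\ell$ components
of $J\dot q$. Its period map is smooth in $a$ and, for $a=0$, fixes the
origin. This fixed point is hyperbolic, because \eqref{eq:form} is positive
definite when $q_0=0$. The implicit function theorem gives a periodic
solution that is smooth in $a$ and vanishes at $a=0$. The remaining Lagrange
equation defines a force $\mu_a=O(a)$. We obtain a reference
$(\alpha_a,\mu_a)$ that obeys Newton's law, with $w^T\dot q^-=-a$.

At the impact, $q=a\hat q+O(a^2)$ for some vector $\hat q$. For
$\nu=a\hat\nu$ we have $R'=O(a)$, $R=R_0+O(a)$, and
\begin{align*}
 \ddot q^\pm=a(\Omega\hat q+w\hat\nu/m_0)+O(a^2).
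\end{align*}
By \eqref{eq:Y}, $Y(a\hat\nu)\to\kappa ww^T$ as $a\to0$, where
\begin{align*}
 \kappa=-(1+e)(w^T\Omega\hat q+\hat\nu/m_0).
\end{align*}
Every real $\kappa$ arises in this way. Also, $\Phi_0$ and $\Phi_1$ tend to
$\exp(T\mathcal A/2)$. Up to a fixed similarity, $M(a\hat\nu)$ therefore tends
to \eqref{eq:limit}. For small $a$, the reference $\alpha_a$ thus has a word
of spectral radius less than one whose parameters are $O(a)$. Apply the
construction of Proposition~\ref{prop:track}(b) to a power of this word. By
\eqref{eq:L}, the force is $O(a)$. The stable solution is as close to
$\alpha_a=O(a)$ as we wish. Taking $a$ small concludes the proof.
\end{proof}

\noindent{\bf Remark.}
The input value has to change from one impact to the next: {\em every} member
of \eqref{eq:limit} is unstable. To see this, write it as
$\Phi(I+\mathcal C^TK\mathcal C)$, with
\begin{align*}
 \mathcal C=\begin{bmatrix}w^T&0\\0&w^T\end{bmatrix},\quad
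 K=\begin{bmatrix}-1-e&0\\ \kappa&-1-e\end{bmatrix}.
\end{align*}
Its characteristic polynomial is $\det(sI-\Phi)\det(I-\Theta(s)K)$, where
$\Theta(s)=\mathcal C(sI-\Phi)^{-1}\Phi\mathcal C^T$. The matrix $\Omega$ is
diagonally similar to a Jacobi matrix, so it has simple eigenvalues
$\omega_0^2<\dots<\omega_\ell^2$, with $\omega_i\ge0$. Diagonalizing it shows
that $\Theta_{11}=\Theta_{22}$ and
\begin{align*}
 \Theta_{12}(s)=\sum_{i=0}^\ell\frac{\pi_i}{s+s^{-1}-2\cosh(\omega_iT)},
 \qquad\pi_i>0 .
\end{align*}
Hence $\Theta_{12}$ has a zero $s_*>1$ strictly between
$\exp(\omega_{\ell-1}T)$ and $\exp(\omega_\ell T)$. At this point
$\det(s_*I-\Phi)<0$, while
$\det(I-\Theta K)=(1+(1+e)\Theta_{11})^2\ge0$. So there is a real eigenvalue
not smaller than $s_*$, for every $\kappa$ and $e$. \hfill$\Box$

\smallskip
Proposition~\ref{prop:pend} may be compared with Acheson's theorem
\cite{Acheson}, by which a chain of inverted pendulums is stabilized by
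sufficiently fast vertical vibration of its pivot. Here the excitation is
horizontal, the time between impacts is arbitrary, and the force is as weak
as desired. The wall is essential. Without it, the flow is Hamiltonian for
every open-loop force, and no periodic solution is attracting.

\section{Conclusions}
\label{sec:concl}

This paper has characterized when a periodic trajectory with state jumps can
be tracked without measurements, for input-affine systems satisfying
Assumption~\ref{a:guard} and in the sense of Definition~\ref{def:track}. The
input values at the events act as feedback gains on the event timing, and the
best rate they can produce is given by \eqref{eq:rate}. When this rate is
below one, a precomputed input makes the tracking error of \cite{SWN} decay
exponentially. For irreducible mechanical motions, any restitution
coefficient in $(0,1)$ is enough.

The results are local. The guaranteed region of attraction is proportional to
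the pulse width and may be very small, and the proof gives no bound on the
length of a stabilizing word. Quantitative versions remain open. So does the
case in which the input acts directly on the guard-crossing speed. There,
transversality confines the effective gains to half-spaces, and the argument
of Lemma~\ref{lem:gap} no longer applies.

\end{document}
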